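\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Rc}{R_\mathrm{crit}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\BMD}{\mathrm{BMD}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{The Number of Trials in Error/Erasure Decoding of Concatenated Codes with Random Inner Codes:\\ A Dichotomy at the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Generalized Minimum Distance (GMD)} decoding reaches Forney's error exponent by running an outer decoder about $d/2$ times, where $d$ is the outer minimum distance. We determine, up to constant factors, how many trials are needed when the erasure patterns are fixed and applied in reliability order. The inner codes are long random codes, the channel is any nonsingular discrete memoryless channel, and success means that some trial returns the transmitted codeword. At or below the critical inner rate the answer is $\sum_{v\leq d}1/(\sqrt{v}+\gamma(v))$, where $\gamma$ is a convex function with slope bounded away from one that describes the gain of the outer decoder over {\em Bounded Minimum Distance (BMD)} decoding. This gives $\Theta(d^{1/2})$ trials for a BMD decoder and, at fixed outer rate, $\Theta(d^{1/3})$ trials for the {\em Guruswami--Sudan (GS)} decoder. Above the critical rate both need $\Theta(\log d)$ trials. We also show that the classical loss $1/(2z+1)$ of decoding with $z$ thresholds is not optimal. For long outer codes of fixed rate, the optimal loss is $\Theta(z^{-2})$ for BMD and $\Theta(z^{-3})$ for GS decoding at or below the critical rate. Above it, both losses decay exponentially with the same base.
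\end{abstract}

\section{Introduction}\label{sec:intro}

In {\em multi--trial error/erasure (MTEE)} decoding of a concatenated code, the inner decoder attaches a reliability to each of its decisions. An algebraic outer decoder is then called $z$ times, with different sets of symbols erased. Let $d$ be the outer minimum distance and $E$ the random coding exponent at the inner rate $R$. GMD decoding \cite{forney:1966a,forney:1966b} uses $\lceil d/2\rceil$ calls and achieves the error exponent $dE$ with respect to the inner code length. We call this {\em Forney's exponent}. Since each call is expensive, one would like to know how many calls are needed, and how many are saved by a stronger outer decoder.

Blokh and Zyablov \cite{blokh_zyablov:1982} erase by comparing the reliabilities with $z$ thresholds. With a BMD decoder, their bound falls short of Forney's exponent by the fraction $1/(2z+1)$. Senger, Sidorenko, Bossert, and Zyablov extended this analysis to decoders for which an error costs $\lambda<2$ erasures \cite{senger:2010,senger:2011}. In \cite{senger:2011}, which is our starting point, they treat the GS list decoder \cite{guruswami_sudan:1999} by replacing its decoding radius with a tangent. They find that slightly more BMD trials can make up for the advantage of GS decoding. The analysis rests on two linear approximations, one for the inner error exponents and one for the outer decoding radius. It therefore does not determine the best performance of either decoder.

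We remove both approximations and prove upper and lower bounds of matching order. They are collected in Table~\ref{tab:results}. The answer depends on the position of $R$ relative to Gallager's critical rate $\Rc$. For $R>\Rc$ and long outer codes, $z$ threshold trials of the GS decoder are matched by $z+O(1)$ BMD trials, which confirms the finding of \cite{senger:2011} in a strong form. For $R\leq\Rc$ it takes $\Theta(z^{3/2})$ BMD trials.

Our main result concerns the number of fixed erasure patterns which reach Forney's exponent without any loss. For $R\leq\Rc$, one formula gives this number for a general class of outer decoders. In this range, a BMD decoder needs all of Forney's $\lceil d/2\rceil$ trials as long as each trial erases the least reliable symbols. Patterns which also erase more reliable symbols while keeping less reliable ones reduce the number to $\Theta(\sqrt d)$.

\begin{table}[t]
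\caption{Results for random inner codes and fixed outer rate. In the first row $d$ is large compared with $z$, and $\rho<1$ is Gallager's parameter.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & \multicolumn{2}{c|}{$R\leq\Rc$} & $R>\Rc$\\
 & BMD & GS & both\\
\hline\hline
Loss with $z$ thresholds & $\Theta(z^{-2})$ & $\Theta(z^{-3})$ & $\Theta(\rho^z)$\\
Fixed patterns for no loss & $\Theta(d^{1/2})$ & $\Theta(d^{1/3})$ & $\Theta(\log d)$
\end{tabular}
\end{table}

Several lines of earlier work are related. Kovalev \cite{kovalev:1986} and Weber and Abdel-Ghaffar \cite{weber:2003} study the decoding radius with few trials; their full--radius schemes use a number of trials linear in $d$. For binary codes on the Gaussian channel at high signal--to--noise ratio, Chase--like decoders, which invert bits, are known to need only $O(d^{2/3})$ \cite{tang:2006} and even $O(d^{1/2+\epsilon})$ trials \cite{tang:2009}. They profit from the curvature of the Euclidean metric, and we use the same effect for the inner error exponents at a fixed noise level. Non--nested erasure patterns were designed through rate--distortion theory by Nguyen, Pfister, and Narayanan \cite{nguyen:2011}. Recent work on the design of test patterns includes \cite{janz:2026,berman:2026}. The inner exponents we need go back to Forney \cite{forney:1968}; their exact ensemble values are studied in \cite{somekh:2011}.

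Section~\ref{sec:model} fixes the model and Section~\ref{sec:inner} analyzes the inner decoder. Threshold erasing is treated in Section~\ref{sec:thresholds} and the main theorem in Section~\ref{sec:exact}. Section~\ref{sec:comparison} compares the two outer decoders, and Section~\ref{sec:conclusions} closes the paper.

\section{MTEE Decoding with Random Inner Codes}\label{sec:model}

Fix a discrete memoryless channel $W$, an input distribution $Q$, and an inner rate $0<R<I(Q,W)$ in nats. We assume that the channel is {\em nonsingular}: there are an output $y$ and inputs $x,x'$ in the support of $Q$ with $0<W(y|x)<W(y|x')$. The {\em binary symmetric channel (BSC)} with crossover probability $0<p<1/2$ is an example. Outputs that never occur are discarded. Put
\begin{align*}
 Z_\alpha(y)&:=\sum_x Q(x)W(y|x)^\alpha,\\
 E_0(\rho)&:=-\ln\sum_y Z_{1/(1+\rho)}(y)^{1+\rho},
\end{align*}
and $\Rc:=E_0'(1)$. From now on, $\rho=1$ if $R\leq\Rc$, and otherwise $\rho\in(0,1)$ solves $E_0'(\rho)=R$. Then $E:=E_0(\rho)-\rho R>0$ is the random coding exponent \cite{gallager:1965}. We write $s:=\rho/(1+\rho)$.

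The outer code has length $n$, minimum distance $d$, and alphabet size $q$, the largest power of two with $q\leq e^{mR}$. Each outer position has its own inner code with $q$ codewords of length $m$. All letters of all inner codes are drawn independently from $Q$. The inner decoder is a {\em Maximum Likelihood (ML)} decoder which breaks ties uniformly at random. If it receives $\mathbf{r}_j$ at position $j$ and decides for $\tilde{\mathbf{c}}_j$, then the {\em reliability} is, as in \cite{forney:1968,senger:2011},
\begin{equation*}
 T_j:=\frac1m\ln\frac{W(\mathbf{r}_j|\tilde{\mathbf{c}}_j)}{\sum_{\mathbf{c}}W(\mathbf{r}_j|\mathbf{c})},
\end{equation*}
where the sum runs over the other $q-1$ codewords. Let $\beta_j$ be the value $sT_j/E$ clipped to $[0,1]$. Let $x_j=1$ if the decision is correct and $x_j=-1$ if it is wrong. The pairs $(x_j,T_j)$ are independent and identically distributed, whichever outer codeword is sent.

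We describe the outer decoder by its {\em gain} $\gamma$. A trial with $\tau$ erasures and $\varepsilon$ errors {\em succeeds} if and only if
\begin{equation}\label{eqn:dcf}
 v:=d-\tau\geq1\quad\text{and}\quad 2\varepsilon<v+\gamma(v).
\end{equation}
Throughout, $\gamma$ is convex and nondecreasing on $[0,d]$, $\gamma(0)=0$, and the slope of $\gamma$ is at most $1-\theta$ for some $\theta>0$. A failing trial therefore still fails if a correct symbol is erased or an erasure is turned into an error.

A BMD decoder has $\gamma=0$. A decoder with capability $\lambda\varepsilon+\tau<d$, $1<\lambda<2$, has $\gamma(v)=(2/\lambda-1)v$. For a Reed--Solomon code, the GS decoder with large multiplicity has capability $(n-\tau-\varepsilon)^2>(n-d)(n-\tau)$. This is (\ref{eqn:dcf}) with $\gamma_\GS(v)=(\sqrt{n-d+v}-\sqrt{n-d})^2$. Here we can take $\theta=\sqrt{1-d/n}$, and
\begin{equation}\label{eqn:gs}
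 \frac{v^2}{4n}\leq\gamma_\GS(v)\leq\frac{v^2}{4(n-d)}.
\end{equation}

An {\em erasing rule} with $z$ trials maps $(T_1,\ldots,T_n)$ deterministically to $z$ sets of erased positions. We consider two classes, neither of which depends on $m$. In {\em threshold erasing}, trial $k$ erases the symbols with $sT_j/E<b_k$. With {\em fixed patterns}, the symbols are sorted by reliability and each trial erases a prescribed set of ranks.

Let $P_e$ be the probability, averaged over the inner codes, that no trial succeeds. As in \cite{senger:2011}, the final choice among the returned candidates is not part of this event. For fixed $n$ and $d$, the {\em loss} of a rule is
\begin{equation*}
 \sigma:=1-\frac{1}{dE}\liminf_{m\to\infty}\frac{-\ln P_e}{m}.
\end{equation*}
Thus $\sigma=0$ means that Forney's exponent is reached. Unless stated otherwise, constants depend only on $W$, $Q$, and $R$.

\section{Error Exponents of the Inner Decoder}\label{sec:inner}

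In our notation, the approximations of \cite{blokh_zyablov:1982,senger:2011} assign the exponent $E(1-b)$ to a correct symbol with $\beta_j=b$, and $E(1+b)$ to a wrong one. The second value is too small. It is off at first order in $b$ if $\rho<1$, and at second order if $\rho=1$. We drop the index $j$ in the following lemma.

\begin{lemma}\label{lemma:inner}
There are constants $\kappa\in(0,1]$, $K>0$, and $\bar b\in(0,1/2)$ such that, with $\psi(b):=b/\rho+\kappa b^2$, the following holds.

(a) For $0\leq b\leq1$,
\begin{align*}
 \Pr(\beta\leq b)&\leq e^{-mE(1-b)},\\
 \Pr(x=-1,\ \beta\geq b)&\leq e^{-mE(1+\psi(b))}.
\end{align*}

(b) For $0<b\leq\bar b$ and every $\epsilon>0$,
\begin{equation*}
 \Pr(|\beta-b|<\epsilon)\geq e^{-mE(1-b+Kb^2)-o(m)}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
By symmetry, we may take the transmitted symbol to be uniform. Then $e^{mT}$ is the posterior odds of the decision, so
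\begin{equation}\label{eqn:posterior}
 \Pr(x=-1\mid T)=e^{-mT}\Pr(x=1\mid T).
\end{equation}

(a) We follow Forney \cite{forney:1968}. Let $Y$ be the sum of the likelihoods of the non--transmitted codewords, divided by the likelihood of the transmitted one. For $0<u\leq s$, the inequality $(\sum_i w_i)^{u}\leq(\sum_i w_i^{u/\rho})^\rho$ and Jensen's inequality give
\begin{align*}
 \Ex[Y^u]&\leq e^{-mF(u)},\\
 F(u)&:=-\rho R-\ln\sum_yZ_{1-u}(y)Z_{u/\rho}(y)^\rho.
\end{align*}
Since $1-s=s/\rho=1/(1+\rho)$, we have $F(s)=E$ and $F'(s)=0$. Hence $F(u)\geq E-H(s-u)^2$ on $[s/2,s]$ for some constant $H>0$.

A correct decision has $Y=e^{-mT}$ and a wrong one has $Y\geq1$. Put $t=bE/s$. For $b<1$, the event $\beta\leq b$ implies $Y\geq e^{-mt}$, and Markov's inequality for $Y^s$ gives the first bound. It is trivial for $b=1$. In the same way $\Pr(x=-1)\leq e^{-mE}$, which is the second bound for $b=0$. For $b>0$, (\ref{eqn:posterior}) yields
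\begin{align*}
 \Pr(x=-1,\,T\geq t)&=\Ex\left[Y;\ x=1,\,T\geq t\right]\\
 &\leq e^{-m((1-u)t+F(u))}.
\end{align*}
Take $u=s-ct$ with $c=\min\{1/(2H),s^2/(2E)\}$. The exponent is then at least $E+(1-s)t+ct^2/2$, and $(1-s)t=Eb/\rho$.

(b) Let $a=1-s$, and define the distributions
\begin{align*}
 P(y)&:=e^{E_0(\rho)}Z_a(y)^{1+\rho},\\
 Q_\alpha(x|y)&:=Q(x)W(y|x)^\alpha/Z_\alpha(y).
\end{align*}
Put $\Lambda(\alpha):=\sum_yP(y)\ln Z_\alpha(y)$. Under $PQ_\alpha$, the mean of $\ln W$ is $\Lambda'(\alpha)$ and the mean of $\ln(Q_\alpha/Q)$ is $J(\alpha):=\alpha\Lambda'(\alpha)-\Lambda(\alpha)$. Nonsingularity gives $\Lambda''>0$. Differentiating $E_0$ shows that $E_0'(\rho)=J(a)$. Hence $J(a)\geq R$ and $(1-\rho)(J(a)-R)=0$.

For small $t=bE/s>0$, choose $\alpha>a$ with $\Lambda'(\alpha)-\Lambda'(a)=t$. Then $\alpha-a=O(t)$. Below, joint distributions are approximated by types with the same support and a common output type. The transmitted codeword and the received word have joint type $PQ_\alpha$ with a probability whose exponent is
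\begin{equation*}
 D(PQ_\alpha\|QW)=E_0(\rho)+J(\alpha)-(1+\rho)J(a)-t.
\end{equation*}
Given this, another codeword has joint type $PQ_a$ with the received word with probability $e^{-mJ(a)+o(m)}$. So at least one such codeword exists with probability $e^{-m(J(a)-R)+o(m)}$.

Condition also on the index of the first such codeword. For large $m$, the law of each remaining codeword is at most twice its unconditional law. The sum $\Sigma$ of their likelihoods therefore satisfies
\begin{equation*}
 \Ex[\Sigma^a]\leq2q\,e^{m\Lambda(a)+o(m)}\leq e^{ma\Lambda'(a)+o(m)}.
\end{equation*}
By Markov's inequality, for each $\epsilon'>0$ we have $\Sigma\leq e^{m(\Lambda'(a)+\epsilon')}$ with conditional probability tending to one. The transmitted codeword has likelihood $e^{m\Lambda'(\alpha)+o(m)}$, and the selected competitor has likelihood $e^{m\Lambda'(a)+o(m)}$. Thus $T\to t$ in conditional probability. The two exponents add up to
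\begin{equation*}
 E+J(\alpha)-J(a)-t\leq E-st+(\alpha-a)t,
\end{equation*}
where we used $J'(\alpha)=\alpha\Lambda''(\alpha)$. This is $E(1-b+O(b^2))$.
\end{IEEEproof}

The next lemma reduces all that follows to deterministic statements. Define the {\em cost} of an outcome as
\begin{equation}\label{eqn:cost}
 \Phi:=\sum_{j:\,x_j=1}(1-\beta_j)+\sum_{j:\,x_j=-1}\bigl(1+\psi(\beta_j)\bigr).
\end{equation}

\begin{lemma}\label{lemma:reduction}
Consider any erasing rule.

(a) If the failure of all trials implies $\Phi\geq(1-\sigma_0)d$, then $\sigma\leq\sigma_0$.

(b) Let $t_1,\ldots,t_d\in(0,\bar b]$, $\epsilon>0$, and $w\geq0$. Suppose that for all reliabilities with $|\beta_l-t_l|<\epsilon$ for $l\leq d$ and $\beta_j>1/2$ for $j>d$, there is a set $\cW\subseteq\{1,\ldots,d\}$ with $\sum_{l\in\cW}t_l\leq w$ such that all trials fail if exactly the symbols in $\cW$ are wrong. Then
\begin{equation*}
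 \sigma d\geq\sum_{l=1}^d(t_l-Kt_l^2)-\frac ws.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
(a) Divide $[0,1]$ into intervals of length at most $\epsilon$. Prescribe $x_j$ and an interval for $\beta_j$ at every position. By Lemma~\ref{lemma:inner}(a), each such event that is compatible with failure has exponent at least $E((1-\sigma_0)d-O(n\epsilon))$. The number of events does not depend on $m$. Let $\epsilon\to0$.

(b) We may decrease $\epsilon$. By Lemma~\ref{lemma:inner}, the reliabilities are as stated with a probability whose exponent is at most $E\sum_l(1-t_l+Kt_l^2)$. Given the reliabilities, the $x_j$ are independent. By (\ref{eqn:posterior}), the set of wrong symbols is $\cW$ with probability at least $2^{-n}\prod_{l\in\cW}e^{-mT_l}\geq2^{-n}e^{-mE(w+d\epsilon)/s}$. Let $\epsilon\to0$.
\end{IEEEproof}

Every trial fails when $d$ symbols are wrong. Letting $t_l\to0$ in part (b) shows that $\sigma\geq0$ for every rule.

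\section{Optimal Threshold Erasing}\label{sec:thresholds}

Let $\sigma^*(z)$ be the infimum of the loss over all sets of at most $z$ thresholds.

\begin{theorem}\label{thm:thresholds}
In the model of Section~\ref{sec:model}, let $\eta\leq d/n\leq1-\eta$ with $\eta>0$. There are $c,C>0$, depending only on $W,Q,R,\eta$, such that for all $z\geq1$
\begin{equation*}
 c\,\phi(z)-C/d\leq\sigma^*(z)\leq C\phi(z),
\end{equation*}
where
\begin{equation*}
 \phi(z):=\begin{cases}
 z^{-2}, & R\leq\Rc,\text{ BMD decoder},\\
 z^{-3}, & R\leq\Rc,\text{ GS decoder},\\
 \rho^z, & R>\Rc,\text{ either decoder}.
 \end{cases}
\end{equation*}
\end{theorem}

\begin{IEEEproof}[Proof of the upper bounds]
Take $0=b_0<b_1<\cdots<b_z<b_{z+1}=1$. Call $[b_k,b_{k+1})$ cell $k$, with the last cell closed, and let $k(j)$ be the cell of $\beta_j$. Trial $k$ keeps the cells $k,\ldots,z$. Let it have $\tau_k$ erasures and $\varepsilon_k$ errors, and put $v_k:=\max\{d-\tau_k,0\}$ and $\tau_0:=0$. If all trials fail, then $\tau_k+2\varepsilon_k\geq d+\gamma(v_k)$ for all $k\geq1$. We average these inequalities as in Forney's analysis of GMD decoding \cite{forney:1966b}. For any $0=g_0\leq g_1\leq\cdots\leq g_z=1$,
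\begin{equation}\label{eqn:average}
 \sum_j(1-x_jg_{k(j)})\geq d+\sum_{k=1}^z(g_k-g_{k-1})\gamma(v_k).
\end{equation}

First let $\rho<1$. Choose
\begin{equation}\label{eqn:geometric}
\begin{gathered}
 b_1=\sigma_z,\qquad b_{k+1}=b_k/\rho+2\sigma_z,\\
 \sigma_z:=\Bigl(\rho^{-z}+2\sum_{i=0}^{z-1}\rho^{-i}\Bigr)^{-1},
\end{gathered}
\end{equation}
so that $b_{z+1}=1$, and $g_k=(b_{k+1}-\sigma_z)/(1-\sigma_z)$. A correct symbol in cell $k$ costs at least $1-b_{k+1}=(1-\sigma_z)(1-g_k)$. A wrong one costs at least $1+b_k/\rho\geq(1-\sigma_z)(1+g_k)$. By (\ref{eqn:average}) and Lemma~\ref{lemma:reduction}(a), $\sigma\leq\sigma_z\leq\rho^z$.

Now let $\rho=1$. For an integer $M\geq2$ choose
\begin{align*}
 b_k&=k^3/M^4, && k\leq M,\\
 b_{k+1}&=\min\{1,\psi(b_k)\}, && k\geq M,
\end{align*}
until $1$ is reached. Since $1/b-1/\psi(b)\geq\kappa/2$ for $0<b\leq1$, there are at most $M+2M/\kappa$ thresholds. Take $g_k=b_{k+1}$ for $k\geq1$, and write $\Delta_k:=b_{k+1}-b_k$. A symbol in cell $k$ costs at least $1-x_jg_k$ if $k\geq M$, and at least $1-x_jg_k-\Delta_k$ if $k<M$. Hence (\ref{eqn:average}) gives
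\begin{equation}\label{eqn:cubic}
 \Phi\geq d+\sum_{k=1}^{M-1}\Delta_k\gamma(v_k)-\sum_{k=0}^{M-1}\Delta_k(\tau_{k+1}-\tau_k).
\end{equation}
We may assume $\Phi<d$. Each of the $\tau_M$ symbols below $b_M$ costs at least $1-1/M$, so $\tau_M\leq d+2d/M\leq2d$. As $\Delta_k\leq3/M^2$ for $k<M$, we obtain $\sigma\leq6/M^2$ for every decoder.

For the GS decoder, use $\Delta_k-\Delta_{k-1}=6k/M^4$ and $\tau_M-\tau_k\leq v_k+2d/M$. The last sum in (\ref{eqn:cubic}) equals
\begin{equation*}
 \frac{\tau_M}{M^4}+\sum_{k=1}^{M-1}\frac{6k(\tau_M-\tau_k)}{M^4}
 \leq\frac{7d}{M^3}+\sum_{k=1}^{M-1}\frac{6kv_k}{M^4}.
\end{equation*}
By (\ref{eqn:gs}), $\Delta_k\gamma(v_k)\geq3(kv_k)^2/(4nM^4)$. Moreover, $6y-3y^2/(4n)\leq12n$ for all real $y$. Therefore $\Phi\geq d-(7d+12n)/M^3$ and $\sigma\leq19/(\eta M^3)$. Choosing $M$ proportional to $z$ proves both bounds. Small $z$ are covered by $\sigma\leq1$.
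\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds]
Fix any $z$ thresholds. Call $(b,b')$ a {\em gap} if $0\leq b<b'\leq\bar b$ and no threshold lies strictly between $b$ and $b'$. Given a gap and an integer $1\leq v\leq d$, let $h=\lceil(v+\gamma(v))/2\rceil\leq v$. Consider $v-h$ correct symbols with reliability just below $b'$, $h$ wrong symbols just above $b$, and $d-v$ wrong symbols just above $0$.

A threshold which is at least $b'$ erases all of these $d$ symbols. A threshold which is at most $b$ leaves $h$ errors, together with $d-v$ further erasures or errors. So all trials fail, and Lemma~\ref{lemma:reduction}(b) with $1/s=1+1/\rho$ gives
\begin{align*}
 \sigma d&\geq(v-h)b'-hb/\rho-Kvb'^2\\
 &\geq\frac v2\left(b'-\frac b\rho\right)-\frac{\gamma(v)+2}{\rho}\,b'-Kvb'^2.
\end{align*}
We have $\gamma(v)/\rho\leq Av^2/d$, with $A=0$ for BMD and $A=1/(4\eta\rho)$ for GS decoding. Take $v=\lceil\nu d\rceil$ and put $\sigma':=\sigma+C/d>0$. If $C$ is large enough, then for every gap and every $\nu\in(0,1]$
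\begin{equation}\label{eqn:gap}
 \sigma'\geq\frac\nu2\left(b'-\frac b\rho-2Kb'^2\right)-A\nu^2b'.
\end{equation}

Let $\rho=1$ and $L:=\min\{\bar b,1/(4K)\}/(z+1)$. The interval $[0,L]$ contains a gap of length at least $L/(z+1)$. For this gap, (\ref{eqn:gap}) gives
\begin{equation*}
 \sigma'\geq\frac{\nu L}{4(z+1)}-A\nu^2L.
\end{equation*}
For BMD decoding, $\nu=1$ gives $\sigma'\geq cz^{-2}$. For GS decoding, $\nu=1/(8(A+1)(z+1))$ gives $\sigma'\geq cz^{-3}$.

Let $\rho<1$. For a gap with $b'\geq\sigma'$, the choice $\nu=\sqrt{\sigma'/b'}$ turns (\ref{eqn:gap}) into
\begin{equation*}
 \frac{b}{\rho b'}\geq1-\omega(b'),\quad\omega(y):=2Ky+2(1+A)\sqrt{\sigma'/y}.
\end{equation*}
Choose constants $C_1\geq1$ and $0<c_1\leq\bar b$ such that $\omega\leq1/2$ on $[C_1\sigma',c_1]$. If $C_1\sigma'\geq c_1$, we are done. Otherwise the thresholds cut this interval into at most $z+1$ gaps, each with $\ln(b'/b)\leq\ln(1/\rho)+2\omega(b')$. Among the gaps with $b'/b>1/\rho$, successive right endpoints grow by a factor of more than $1/\rho$. Summing two geometric series shows that their values $\omega(b')$ add up to at most $1/(1-\sqrt\rho)$. Hence
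\begin{equation*}
 \ln\frac{c_1}{C_1\sigma'}\leq(z+1)\ln\frac1\rho+\frac{2}{1-\sqrt\rho},
\end{equation*}
that is, $\sigma'\geq c\rho^z$.
\end{IEEEproof}

The argument for (\ref{eqn:geometric}) is also valid for $\rho=1$. It then returns the thresholds $b_k=(2k-1)/(2z+1)$ and the loss bound $1/(2z+1)$ of Blokh and Zyablov.

\section{Reaching Forney's Exponent Exactly}\label{sec:exact}

Let $z^*$ be the smallest number of fixed patterns with loss zero, and define
\begin{equation*}
 N(\gamma):=\sum_{v=1}^d\frac{1}{\sqrt v+\gamma(v)}.
\end{equation*}
We bound $z^*$ in four lemmas, which together give the main theorem.

We call the $d$ least reliable symbols the {\em window} and number them so that $\beta_1\geq\cdots\geq\beta_d$. Let $e$ be the number of wrong symbols outside the window, and let $S(v):=x_1+\cdots+x_v$. For $B\subseteq\{1,\ldots,d\}$, {\em pattern $B$} keeps the symbols in $B$ and those outside the window, and erases the rest. By (\ref{eqn:dcf}), it fails if and only if
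\begin{equation}\label{eqn:fail}
 \sum_{l\in B}x_l\leq2e-\gamma(|B|).
\end{equation}
The patterns of GMD decoding are {\em prefixes} $[v]:=\{1,\ldots,v\}$.

\begin{lemma}\label{lemma:upperlow}
If $\rho=1$, then $z^*\leq20N(\gamma)/\kappa$.
\end{lemma}

\begin{IEEEproof}
We use three families of patterns.

(i) Start with $u=d$. While $u\geq1$ and $\gamma(u)\geq\sqrt u$, include the prefix $[u]$ and replace $u$ by $u-\lfloor\gamma(u)\rfloor-1$, which is nonnegative. Let $V$ be the final value of $u$, and let $z_1$ be the number of prefixes included. If $V=0$, omit the next two families.

(ii) For $1\leq k\leq\lceil\sqrt V\rceil$, include the interval
\begin{equation*}
 I_k:=\{l:(k-1)^2<l\leq\min\{k^2,V\}\}.
\end{equation*}

(iii) With $M:=\lceil8\sqrt V/\kappa\rceil$, include the prefixes of length $\lceil V(k/M)^3\rceil$ for $1\leq k<M$.

Each step in (i) passes at least $\gamma(u)$ terms of $N(\gamma)$, each at least $1/(2\gamma(u))$. The terms with $v\leq V$ are each at least $1/(2\sqrt V)$. So $z_1+\sqrt V\leq2N(\gamma)$, and the number of patterns is at most $z_1+(2+8/\kappa)\sqrt V\leq20N(\gamma)/\kappa$.

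Suppose that all trials fail. By Lemma~\ref{lemma:reduction}(a), it suffices to show $\Phi\geq d$. Put $a_l:=\beta_l+\kappa\beta_l^2/2$, which is nonnegative and nonincreasing in $l$. From (\ref{eqn:cost}),
\begin{equation}\label{eqn:window}
 \Phi\geq d+e\bigl(1+\psi(\beta_1)\bigr)+\sum_{l=1}^d\left(\frac\kappa2\beta_l^2-a_lx_l\right).
\end{equation}
A prefix $[u]$ from (i) has $S(u)\leq2e-\gamma(u)$, and $S$ moves in unit steps. Hence
\begin{equation}\label{eqn:far}
 S(v)\leq2e\quad\text{for }V<v\leq d.
\end{equation}

{\em Case $e=0$.} Every interval $I_k$ has sum at most $0$. All intervals but possibly the last have odd length $2k-1$, so their sums are at most $-1$. Thus $S((k-1)^2)\leq-(k-1)$. On the other hand, $I_k$ contains at most $k-1$ correct symbols. It follows that $S(v)\leq0$ on $I_k$, and with (\ref{eqn:far}) for all $v$. Summation by parts gives $\sum_la_lx_l\leq0$, so $\Phi\geq d$.

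{\em Case $e\geq1$.} For $1\leq v\leq V$, let $t=M(v/V)^{1/3}$ and $k=\lceil t\rceil-1$. Then $u=\lceil V(k/M)^3\rceil$ satisfies $u\leq v$ and $S(u)\leq2e$, and $v-u\leq3Vt^2/M^3$. Together with (\ref{eqn:far}) and $S(v)\leq v$, this shows for all $v\leq d$
\begin{align*}
 S(v)&\leq\min\{v,2e\}+f(v),\\
 f(v)&:=3V^{1/3}\min\{v,V\}^{2/3}/M,
\end{align*}
where $f:=0$ if $V=0$. The increments $f_l:=f(l)-f(l-1)$ are nonnegative, and for $V\geq1$ they satisfy
\begin{equation*}
 \sum_lf_l^2\leq\int_0^Vf'(v)^2\,dv=\frac{12V}{M^2}\leq\frac{3\kappa^2}{16}.
\end{equation*}
Summation by parts gives
\begin{equation*}
 \sum_la_lx_l\leq\sum_{l\leq\min\{2e,d\}}a_l+\sum_la_lf_l.
\end{equation*}
We insert this into (\ref{eqn:window}) and set one half of $\kappa\beta_l^2/2$ against each of the two sums. Since $\beta_l\leq\beta_1$ and $a_l\leq3\beta_l/2$,
\begin{equation*}
 a_l-\frac\kappa4\beta_l^2\leq\beta_1+\frac\kappa4\beta_1^2,\qquad
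 a_lf_l-\frac\kappa4\beta_l^2\leq\frac{9f_l^2}{4\kappa}.
\end{equation*}
Therefore
\begin{equation*}
 \Phi\geq d+e\left(1-\beta_1+\frac\kappa2\beta_1^2\right)-\frac{27\kappa}{64}.
\end{equation*}
The bracket is at least $\kappa/2$ for $0\leq\beta_1\leq1$, so $\Phi\geq d$.
\end{IEEEproof}

\begin{lemma}\label{lemma:upperhigh}
If $\rho<1$, then at most $1+\ln d/\ln(1/(2s))$ prefixes achieve loss zero.
\end{lemma}

\begin{IEEEproof}
Let $u_1=1$ and $u_{k+1}=\lfloor u_k/(2s)\rfloor+1$, and use the prefixes $[u_k]$ with $u_k\leq d$. Their number is as stated, because $2s<1$ and $u_k\geq(2s)^{1-k}$. Let $\tau(b)$ count the symbols with $\beta_j<b$, and let $\varepsilon(b)$ count the wrong symbols with $\beta_j\geq b$. Since $\psi(b)\geq b/\rho$,
\begin{equation*}
 \Phi\geq\int_0^1\bigl(\tau(b)+\varepsilon(b)/s\bigr)\,db.
\end{equation*}
Suppose that all trials fail and that $\tau(b)=d-v$ with $v\geq1$. There is a $k$ with $2sv\leq u_k\leq v$. The failure of $[u_k]$ implies $\varepsilon(b)\geq u_k/2\geq sv$. So the integrand is always at least $d$, and Lemma~\ref{lemma:reduction}(a) applies.
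\end{IEEEproof}

We turn to lower bounds. In both of them all symbols outside the window are correct. Erasing such symbols cannot help, so a trial which keeps exactly the subset $B$ of the window fails whenever (\ref{eqn:fail}) holds with $e=0$. The first bound applies to every erasing rule.

\begin{lemma}\label{lemma:log}
Every erasing rule with $z$ trials and loss zero has $z\geq(\theta s/2)\ln(d+1)$.
\end{lemma}

\begin{IEEEproof}
We apply Lemma~\ref{lemma:reduction}(b) with $t_l=b/l$ and small $b>0$. Fix the reliabilities, and consider a trial which keeps a set $B$ of $v\geq1$ symbols of the window. Declare all of them wrong, except for the $\lfloor\theta v/2\rfloor$ with the smallest indices. Then $2\varepsilon\geq(2-\theta)v\geq v+\gamma(v)$, so the trial fails. The declared symbols have indices above $\theta v/2$, hence their $t_l$ add up to at most $2b/\theta$.

Let $\cW$ be the union of the declared sets over all trials. Then all trials fail, and
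\begin{equation*}
 \sigma d\geq b\left(\ln(d+1)-\frac{2z}{\theta s}\right)-2Kb^2.
\end{equation*}
If the bracket is positive, a small $b$ gives $\sigma>0$.
\end{IEEEproof}

\begin{lemma}\label{lemma:rank}
If $\rho=1$ and $z$ fixed patterns have loss zero, then $N(\gamma)\leq84z+8(1+\ln d)$.
\end{lemma}

\begin{IEEEproof}
Let $B_1,\ldots,B_z$ be the kept subsets of the window. We first note the following.

$(*)$ If $x\in\{\pm1\}^d$ satisfies $\sum_{l\in B_i}x_l\leq-\gamma(|B_i|)$ for all $i$, then $S(v)\leq0$ for all $v$.

Indeed, apply Lemma~\ref{lemma:reduction}(b) with $t_1>\cdots>t_d$ and $\cW=\{l:x_l=-1\}$. Let $t_l\to b$ for $l\leq v$ and $t_l\to0$ for $l>v$. As $s=1/2$, we get $0=\sigma d\geq bS(v)-Kvb^2$ for all small $b>0$.

The increments $\mu_l:=\gamma(l)-\gamma(l-1)\in[0,1]$ are nondecreasing. Hence $\sum_{l\in B}\mu_l\geq\gamma(|B|)$ for every set $B$. Let $d'$ be the number of indices with $\mu_l\leq1/8$. Put $u_0=0$ and, as long as $u_k\leq d'$,
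\begin{equation*}
 u_{k+1}:=u_k+\ell_k,\qquad\ell_k:=\lceil8(\gamma(u_k)+2z+3)\rceil.
\end{equation*}

Suppose that $u_{z+1}$ is defined and at most $d'$. Consider the vectors $y\in\mathbb{R}^d$ which are constant on each of the $z+1$ blocks $(u_k,u_{k+1}]$, $0\leq k\leq z$, and zero elsewhere. By counting dimensions, one of them has $\sum_{l\in B_i}y_l=0$ for all $i$ and $\max_l|y_l|=1$. Take a block $k$ on which $|y_l|=1$. After a possible change of sign, $\sum_{l\leq v}y_l\geq\ell_k/2$ for $v=u_k$ or for $v=u_{k+1}$. The vector $y':=y/2-\mu$ lies in $[-1,1]^d$ and satisfies
\begin{align*}
 \sum_{l\in B_i}y'_l&\leq-\gamma(|B_i|),\qquad i=1,\ldots,z,\\
 \sum_{l\leq v}y'_l&\geq\frac{\ell_k}{4}-\gamma(u_k)-\frac{\ell_k}{8}\geq2z+3.
\end{align*}
We round $y'$ by a standard argument, cf.\ \cite{beck:1981}. The points of $[-1,1]^d$ at which these $z+1$ sums have the same values as at $y'$ form a nonempty polytope. A vertex of it has at most $z+1$ coordinates different from $\pm1$. Set these coordinates to $-1$ and call the result $x$. No sum increases, and the last one decreases by at most $2z+2$. So $x$ contradicts $(*)$.

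Hence at most $z+1$ blocks cover $\{1,\ldots,d'\}$. Since $\ell_k\leq41(z+\gamma(u_k))$,
\begin{equation*}
 \sum_{v\leq d'}\frac{1}{z+\gamma(v)}\leq41(z+1)\leq82z.
\end{equation*}
This bounds the terms of $N(\gamma)$ with $z^2\leq v\leq d'$. The terms with $v<z^2$ add up to at most $2z$. For $v>d'$ we have $\gamma(v)\geq(v-d')/8$, so these terms add up to at most $8(1+\ln d)$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the smallest number of fixed erasure patterns which reach Forney's exponent is
\begin{equation*}
 z^*=\begin{cases}
 \Theta\Bigl(\displaystyle\sum_{v=1}^d\frac{1}{\sqrt v+\gamma(v)}\Bigr), & R\leq\Rc,\\[3mm]
 \Theta\bigl(\log(d+1)\bigr), & R>\Rc.
 \end{cases}
\end{equation*}
The implied constants depend only on $W$, $Q$, $R$, and $\theta$. For $R>\Rc$, the lower bound holds for all erasing rules.
\end{theorem}

\begin{IEEEproof}
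For $R>\Rc$, combine Lemmas~\ref{lemma:upperhigh} and \ref{lemma:log}. For $R\leq\Rc$, Lemma~\ref{lemma:upperlow} is the upper bound. By Lemma~\ref{lemma:log}, the term $8(1+\ln d)$ in Lemma~\ref{lemma:rank} is $O(z^*)$, so $N(\gamma)=O(z^*)$.
\end{IEEEproof}

\section{BMD Decoding Versus the GS List Decoder}\label{sec:comparison}

We now evaluate the two theorems for the decoders of Section~\ref{sec:model}.

\begin{corollary}\label{cor:exact}
Let $R\leq\Rc$.

(a) A BMD decoder has $z^*=\Theta(\sqrt d)$. If only prefixes are allowed, it needs at least $\lceil d/2\rceil$ trials for loss zero.

(b) If $d/n$ is bounded away from $1$, the GS decoder has $z^*=\Theta(\min\{\sqrt d,\,n^{1/3}\})$.

(c) A decoder with a fixed tradeoff factor $1<\lambda<2$ has $z^*=\Theta(\log(d+1))$.
\end{corollary}

\begin{IEEEproof}
The orders in (a) and (c) are those of $N(\gamma)$. For (b), use (\ref{eqn:gs}). The terms of $N(\gamma)$ are of order $v^{-1/2}$ for $v\leq n^{2/3}$. The later terms are $O(n/v^2)$ and add up to $O(n^{1/3})$.

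For the statement on prefixes, let $v\leq d$ be odd. Put $x_l=(-1)^l$ for $l<v$, $x_v=1$, and $x_l=-1$ for $l>v$. Then $S(v)=1$ and $S(u)\leq0$ for all $u\neq v$. By $(*)$, the prefix $[v]$ must be one of the patterns.
\end{IEEEproof}

\begin{corollary}\label{cor:exchange}
Let $\eta\leq d/n\leq1-\eta$, fix $z_\GS$, and let $d$ be sufficiently large. Let $z_\BMD$ be the smallest number of thresholds for which the optimal loss of the BMD decoder is at most that of the GS decoder with $z_\GS$ thresholds. Then
\begin{equation*}
 z_\BMD=\begin{cases}
 \Theta\bigl(z_\GS^{3/2}\bigr), & R\leq\Rc,\\
 z_\GS+O(1), & R>\Rc,
 \end{cases}
\end{equation*}
with constants depending only on $W,Q,R,\eta$.
\end{corollary}

\begin{IEEEproof}
Take $d$ so large that the term $C/d$ in Theorem~\ref{thm:thresholds} is at most $c\,\phi(z_\GS)/2$, with the function $\phi$ of the GS decoder. Then compare the bounds for the two decoders.
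\end{IEEEproof}

As an example, take the BSC with $p=0.02$ and an inner rate of $1/2$ bit, the parameters used in \cite{senger:2011}, but with random inner block codes. The critical rate is about $0.456$ bit, so this example lies above it, with $\rho\approx0.862$. For $z=5$, $10$, and $20$ BMD trials, the thresholds (\ref{eqn:geometric}) guarantee losses $\sigma_z$ of about $6.3\%$, $2.1\%$, and $0.4\%$. The classical formula $1/(2z+1)$ gives $9.1\%$, $4.8\%$, and $2.4\%$.

\section{Conclusions}\label{sec:conclusions}

For long random inner codes on nonsingular channels, we determined the order of the optimal loss of threshold erasing with long outer codes, and the order of the number of fixed patterns which reach Forney's exponent. Above the critical rate, wrong inner decisions with high reliability are so rare that a logarithmic number of BMD trials suffices, and GS decoding does not change this order. At and below the critical rate only a second--order effect remains. The curvature of the GS decoding radius then reduces the number of fixed patterns from order $d^{1/2}$ to order $d^{1/3}$ at fixed outer rate.

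The constants have not been optimized, so the results do not settle the comparison for short outer codes. The lower bounds concern the average over the inner code ensemble and do not cover individual inner codes, such as tailbiting convolutional codes. For $R\leq\Rc$, the polynomial lower bounds are proved for thresholds and for fixed patterns. For general erasing rules we have proved only the logarithmic bound of Lemma~\ref{lemma:log}.

\end{document}
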